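# A short proof of inconsistency for the number of clusters in Gibbs-type and multinomial mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alamichel, Bystrova, Arbel and Kon Kam King state that mixtures based on Gibbs-type processes, or on three finite-dimensional multinomial processes, are inconsistent for the number of clusters. Their proofs use a two-dimensional Laplace approximation and sums of generalized factorial coefficients. We replace both by one elementary lower bound on the probability of opening a new cluster. It gives the multinomial result in full. The Gibbs-type result is false as printed, as we show by two counterexamples. We prove it under a mild tail condition that requires no smoothness. A separate argument of a few lines proves inconsistency for every Gibbs-type process with $0<\sigma<1$ as soon as there are at least two true components.

**Keywords:** Clustering; Gibbs-type process; Multinomial process; Predictive distribution

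## 1 Introduction

**Motivation.** The number $K_n$ of clusters among $n$ observations is a common estimate of the number $K_0$ of components of a finite mixture. The posterior of $K_n$ is *consistent* if $\Pi(K_n=K_0\mid X_{1:n})\to1$ in probability. For Dirichlet and Pitman–Yor process mixtures, Miller and Harrison (2014) ruled this out by proving the stronger property

$$\limsup_{n\to\infty}\Pi(K_n=k\mid X_{1:n})<1\quad\text{almost surely.}\tag{1}$$

Their argument uses the prior on partitions only through one ratio of probabilities, which is explicit for those two processes.

**Asymptotic results for other priors.** The main result of Alamichel et al. (2024) asserts that this ratio is bounded, and hence that (1) holds, for Gibbs-type processes (their Proposition 1) and for three multinomial processes (their Proposition 2). The first proof rests on the Laplace approximation of Arbel and Favaro (2021). The second computes with each of the three partition distributions in turn.

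In related work, Ascolani et al. (2023) show that a prior on the concentration parameter of a Dirichlet process can restore consistency. Lawless et al. (2023) find that inconsistency persists under such a prior for the Pitman–Yor process. Ascolani (2026) obtains the posterior growth rate of $K_n$ for a class of Dirichlet process mixtures.

**Contributions and outline.** Table 1 summarizes the results.

- We give one short proof for both families of priors. It uses no asymptotic expansion of integrals and no formula for the multinomial partition distributions.
- We prove inconsistency for arbitrary Gibbs-type processes with $0<\sigma<1$ when $K_0\ge2$.
- We do not prove Proposition 1 of Alamichel et al. literally, because it is false. Without an assumption on the prior, (1) can fail at every $k$, and the posterior can be consistent when $K_0=1$.

| Prior | Range of $k$ | Conclusion |
|---|---|---|
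| Gibbs-type, under Condition 3 | $k\ge1$ | (1) holds (Proposition 1) |
| Multinomial, $K$ components | $k<K$ | (1) holds (Proposition 2) |
| Any Gibbs-type, $0<\sigma<1$ | $k\ge2$ | inconsistent (Proposition 3), but (1) can fail (Proposition 4b) |
| Any Gibbs-type, $0<\sigma<1$ | $k=1$ | can be consistent (Proposition 4a) |

*Table 1: Results under the likelihood condition of Miller and Harrison (Condition 2).*

Section 2 defines the models, Section 3 states the inconsistency results, and Section 4 gives the counterexamples. Appendix A contains the whole proof of inconsistency. Appendix B is needed only for the counterexamples.

## 2 Mixture models and partition distributions

### 2.1 Partition-based mixtures

Write $[n]=\{1,\dots,n\}$, and let $\mathcal A_k(n)$ be the set of ordered partitions of $[n]$ into $k$ nonempty blocks. Each prior below defines an exchangeable random partition of $\mathbb N$. Let $\tilde p$ be the law of its restriction to $[n]$. Ordering the blocks at random gives $p(A)=\tilde p(A)/k!$ for $A\in\mathcal A_k(n)$.

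Each block receives an independent parameter $\theta$ with density $\pi$, and its observations are drawn independently from $f(\cdot\mid\theta)$. The posterior probability of $A$ is thus proportional to

$$\Lambda(A)=p(A)\prod_i m(X_{A_i}),\qquad m(X_J)=\int\prod_{j\in J}f(X_j\mid\theta)\,\pi(\theta)\,d\theta .$$

As in Miller and Harrison (2014), the marginals $m$ are assumed finite, and the posterior is set to zero if all the $\Lambda(A)$ vanish.

### 2.2 Gibbs-type processes

Let $(x)_n=x(x+1)\cdots(x+n-1)$. A Gibbs-type process gives probability $V_{n,k}\prod_i(1-\sigma)_{n_i-1}$ to an unordered partition with block sizes $n_1,\dots,n_k$, where

$$V_{n,k}=(n-k\sigma)V_{n+1,k}+V_{n+1,k+1},\qquad V_{1,1}=1.$$

Given any partition of $[n]$ into $k$ blocks, item $n+1$ therefore opens a new block with probability

$$q_{n,k}=\frac{V_{n+1,k+1}}{V_{n,k}}=1-(n-k\sigma)\frac{V_{n+1,k}}{V_{n,k}}.\tag{2}$$

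We consider the same class as Alamichel et al. (2024). The case $\sigma=0$ means the Dirichlet process with fixed $\alpha>0$, for which $q_{n,k}=\alpha/(\alpha+n)$.

For $0<\sigma<1$, let $S$ be a positive stable variable with $\mathbb E e^{-sS}=e^{-s^\sigma}$, density $f_\sigma>0$ and distribution function $F$. The process is specified by a function $h\ge0$ with $\int hf_\sigma=1$, through

$$V_{n,k}=\frac{\sigma^k}{\Gamma(n-k\sigma)}\int_0^1(1-u)^{n-k\sigma-1}g_k(u)\,du,\qquad g_k(u)=\int_0^\infty t^{-k\sigma}h(t)f_\sigma(ut)\,dt\tag{3}$$

(Pitman, 2003; Gnedin and Pitman, 2006). In particular, $V_{n,k}>0$.

The Pitman–Yor process has $h(t)\propto t^{-\alpha}$ with $\alpha>-\sigma$, and $V_{n,k}=\prod_{i=1}^{k-1}(\alpha+i\sigma)/(\alpha+1)_{n-1}$. The normalized generalized gamma (NGG) process has $h(t)\propto e^{-\tau t}$ with $\tau\ge0$. Both families reduce to the Dirichlet process at $\sigma=0$.

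### 2.3 Multinomial processes

The Dirichlet, Pitman–Yor and NGG *multinomial* processes take as base measure the uniform distribution on $K$ independent draws from $\pi$ (Lijoi et al., 2020, 2024). The atoms of the original process are then independent uniform choices among $K$ distinct values, independent of the weights. So the partition is obtained in three steps:

1. Draw a latent partition from the original process.
2. Give each latent block an independent uniform colour in $[K]$.
3. Merge the blocks of equal colour.

This is the standard description of sampling with an atomic base measure (see Bassetti and Ladelli, 2019).

## 3 Inconsistency results

### 3.1 The criterion of Miller and Harrison (2014)

Let $A\in\mathcal A_k(n)$, and let $j$ lie in a block of size at least two. Moving $j$ to a new last block gives $B(A,j)\in\mathcal A_{k+1}(n)$. With $0/0=0$ and $y/0=\infty$ for $y>0$, put

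$$c_n(k)=\frac1n\max_{A,j}\frac{p(A)}{p(B(A,j))}.$$

All the conditions below refer to a fixed $k$.

**Condition 1.** $\limsup_n c_n(k)<\infty$.

**Condition 2.** Almost surely, there are $c<\infty$ and $s>0$ with the following property. For all large $n$ and all $A\in\mathcal A_k(n)$, at least $sn$ indices $j$ satisfy
$$m(X_{A_i})\le c\,m(X_{A_i\setminus\{j\}})\,m(X_j),$$
where $A_i$ is the block containing $j$.

Condition 2 is Condition 4 of Miller and Harrison (2014), who verify it for many kernels. Alamichel et al. (2024) assume it throughout.

**Theorem 1** (Miller and Harrison, 2014). *Assume Condition 2. If $c_n(k)$ is bounded along an infinite set $\mathcal N\subset\mathbb N$, then $\limsup_{n\in\mathcal N}\Pi(K_n=k\mid X_{1:n})<1$ almost surely. In particular, Conditions 1 and 2 imply (1).*

Since we allow subsequences, we recall their argument in Appendix A.

### 3.2 Inconsistency of Gibbs-type and multinomial mixtures

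**Condition 3.** There are $\lambda>1$, $\rho\in(0,1)$ and $T>0$ such that $h(\lambda t)\le\rho\lambda^{k\sigma}h(t)$ for all $t\ge T$.

This holds whenever $t^{-a}h(t)$ is eventually nonincreasing for some $a<k\sigma$. It therefore holds for every $k$ for Pitman–Yor and NGG processes, and for Pitman–Yor processes with any prior on $\alpha\in[0,\infty)$.

**Proposition 1** (Gibbs-type processes). *Consider a Dirichlet process, or a Gibbs-type process with $0<\sigma<1$ that satisfies Condition 3. Then Condition 1 holds. Under Condition 2, so does (1).*

**Proposition 2** (Multinomial processes). *For the Dirichlet, Pitman–Yor and NGG multinomial processes with $K$ components, Condition 1 holds for every $k<K$. Under Condition 2, so does (1).*

**Proposition 3** (Arbitrary Gibbs-type processes). *Every Gibbs-type process with $0<\sigma<1$ satisfies*
$$\limsup_n\, nq_{n,k}\ge(k-1)\sigma.$$
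*If $k\ge2$ and Condition 2 holds, then $\Pi(K_n=k\mid X_{1:n})$ does not converge to $1$ in probability.*

The idea is that Condition 1 holds as soon as a new cluster has probability of order at least $1/n$. This probability is the mean of a variable $U\in(0,1)$. Rescaling $t$ in (3) shows that $U$ exceeds $1/(\lambda n)$ with probability bounded away from zero. Passing to a multinomial process costs only the factor $1-k/K$, the chance of drawing an unused colour.

To compare hypotheses, let $\varphi_h(t)=-th'(t)/h(t)$. The proof of Alamichel et al. (2024) differentiates $h$ and distinguishes cases according to the limit of $\varphi_h$ along a sequence of modes. Suppose then that $h$ is positive and continuously differentiable, and that $\varphi_h(t)\to\phi\in[-\infty,\infty]$ as $t\to\infty$. Since $f_\sigma(t)\asymp t^{-1-\sigma}$ at infinity and $hf_\sigma$ is integrable, we have $\phi\ge-\sigma$. Condition 3 holds when $\phi>-k\sigma$. Thus Proposition 1 covers every such $h$ and every $k$, except for the pair $k=1$, $\phi=-\sigma$. In that case the conclusion can be false, as we now show.

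## 4 Consistency results

Fix $k\ge1$ and $L\ge2k$. In the *uniform model*, $f(\cdot\mid\theta)$ is uniform on $[\theta-\frac12,\theta+\frac12]$ and $\pi$ is uniform on $[0,2L]$. The data are independent with density $k^{-1}\sum_{i=1}^kf(\cdot\mid3i)$, so the kernel is well specified and $K_0=k$. Since $f\le1$ and $m(X_j)=1/(2L)$, Condition 2 holds with $c=2L$ and $s=1$.

**Proposition 4.** *Let $0<\sigma<1$.*

*(a) Take the Pitman–Yor process with $\alpha$ uniformly distributed on $(-\sigma,0)$. This is a Gibbs-type process with smooth positive $h$. In the uniform model with $k=1$ and $L$ large enough, $\Pi(K_n=1\mid X_{1:n})\to1$ in probability.*

*(b) There is a smooth, positive, bounded $h$ such that, for every $k\ge1$, the uniform model with $L$ large enough has $\limsup_n\Pi(K_n=k\mid X_{1:n})=1$ almost surely.*

By Theorem 1, Condition 1 fails in both examples. They correspond to two gaps in the earlier proof, which approximates $q_{n,k}$ by a fraction with numerator $k\sigma+\varphi_h$. In (a) this numerator tends to zero, and in (b) $\varphi_h$ has no limit.

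The mechanism in (a) is adapted from Ascolani et al. (2023), who treat $\sigma=0$. So are the uniform kernel and the use of a first-moment bound.

## 5 Discussion

For the priors in Propositions 1 and 2, inconsistency has a common cause. Each observation opens a new cluster with probability of order at least $1/n$, and there are $n$ observations.

For a general Gibbs-type process and $k\ge2$, this bound still holds infinitely often. That is enough to rule out consistency, but not to give (1). Condition 3 is sufficient for (1), and we do not claim that it is necessary.

## References

Alamichel, L., Bystrova, D., Arbel, J. and Kon Kam King, G. (2024). Bayesian mixture models (in)consistency for the number of clusters. *Scandinavian Journal of Statistics*. arXiv:2210.14201.

Arbel, J. and Favaro, S. (2021). Approximating predictive probabilities of Gibbs-type priors. *Sankhya A*, 83, 496–519.

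Ascolani, F. (2026). Posterior concentration and adaptation of the mixing measure in Dirichlet process mixtures. arXiv:2606.29109.

Ascolani, F., Lijoi, A., Rebaudo, G. and Zanella, G. (2023). Clustering consistency with Dirichlet process mixtures. *Biometrika*, 110, 551–558.

Bassetti, F. and Ladelli, L. (2019). Clustering structure for species sampling sequences with general base measure. arXiv:1908.10727.

Bingham, N. H., Goldie, C. M. and Teugels, J. L. (1987). *Regular Variation*. Cambridge University Press.

Gnedin, A. and Pitman, J. (2006). Exchangeable Gibbs partitions and Stirling triangles. *Journal of Mathematical Sciences*, 138, 5674–5685.

Lawless, C., Arbel, J., Alamichel, L. and Kon Kam King, G. (2023). Clustering inconsistency for Pitman–Yor mixture models with a prior on the precision but fixed discount parameter. *Symposium on Advances in Approximate Bayesian Inference*.

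Lijoi, A., Prünster, I. and Rigon, T. (2020). The Pitman–Yor multinomial process for mixture modelling. *Biometrika*, 107, 891–906.

Lijoi, A., Prünster, I. and Rigon, T. (2024). Finite-dimensional discrete random structures and Bayesian clustering. *Journal of the American Statistical Association*, 119.

Miller, J. W. and Harrison, M. T. (2014). Inconsistency of Pitman–Yor process mixtures for the number of components. *Journal of Machine Learning Research*, 15, 3333–3370.

Pitman, J. (2003). Poisson–Kingman partitions. In *Statistics and Science: A Festschrift for Terry Speed*. Institute of Mathematical Statistics.

## Appendix A. Proofs for Section 3

**Lemma 1.** *Suppose that, given any partition of $[n]$ into $k$ blocks, item $n+1$ opens a new block with probability at least $\delta/n$, where $\delta>0$. Then $c_{n+1}(k)\le(k+1)/\delta$.*

*Proof.* Let $A\in\mathcal A_k(n+1)$ and $B=B(A,j)$. By exchangeability we may take $j=n+1$. Then $A$ and $B$ restrict to the same partition $A'$ of $[n]$, which has $k$ blocks. Hence

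$$(k+1)!\,p(B)=\tilde p(B)\ge\frac\delta n\,\tilde p(A')\ge\frac\delta n\,\tilde p(A)=\frac\delta n\,k!\,p(A).\qquad\square$$

**Lemma 2.** *Under the assumptions of Proposition 1 on the prior, there is $\delta>0$ such that $\min_{k\le\ell\le n}q_{n,\ell}\ge\delta/n$ for all large $n$.*

*Proof.* This is clear for the Dirichlet process, so let $\sigma>0$ and $k\le\ell\le n$. Inserting (3) in (2) gives $q_{n,\ell}=\mathbb E U$, where $U$ has density proportional to $(1-u)^{n-\ell\sigma-1}g_\ell(u)$ on $(0,1)$. This identity is also the starting point of Arbel and Favaro (2021). For $0<x<1$, put

$$M(x)=\int_0^xg_\ell(u)\,du=\int_0^\infty t^{-\ell\sigma-1}h(t)F(xt)\,dt\in(0,\infty).$$

Let $S'$ be an independent copy of $S$, and let $\kappa=(\lambda^\sigma-1)^{1/\sigma}$. The variables $\lambda S$ and $S+\kappa S'$ have the same Laplace transform, so $F(y/\lambda)\le F(y)F(y/\kappa)$ for all $y>0$.

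Split the integral for $M(x/\lambda)$ at $t=\lambda T$. By the last inequality, the part below $\lambda T$ is at most $F(\lambda Tx/\kappa)M(x)$. By the substitution $t=\lambda v$ and Condition 3, the part above is

$$\int_T^\infty v^{-\ell\sigma-1}\,\lambda^{-\ell\sigma}h(\lambda v)\,F(xv)\,dv\le\rho M(x).$$

Take $x=1/n$ and $\bar\rho=(1+\rho)/2$. Since $F(0+)=0$, for all $n$ beyond a threshold that does not depend on $\ell$,

$$M\big(1/(\lambda n)\big)\le\bar\rho\,M(1/n).\tag{4}$$

For $n\ge1/(1-\sigma)$, the exponent $n-\ell\sigma-1$ lies in $[0,n-1]$. So $(1-u)^{n-\ell\sigma-1}$ is at most $1$ on $(0,1)$ and at least $1/e$ on $(0,1/n]$. By (4),

$$\frac{\mathbb P(U\le1/(\lambda n))}{\mathbb P(U>1/(\lambda n))}\le\frac{e\,M(1/(\lambda n))}{M(1/n)-M(1/(\lambda n))}\le\frac{e\bar\rho}{1-\bar\rho}.$$

Thus $\mathbb P(U>1/(\lambda n))\ge(1-\bar\rho)/e$, and $\mathbb EU\ge(1-\bar\rho)/(e\lambda n)$. $\square$

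Inequality (4) is a bound of the kind called positive increase in the theory of regular variation (Bingham et al., 1987).

*Proof of Proposition 1.* Apply Lemma 2 with $\ell=k$, then Lemma 1 and Theorem 1. $\square$

*Proof of Proposition 2.* Lemma 2 applies to each of the three latent processes. Condition on the latent partition of $[n]$ and on its colours. If $k$ colours are in use, there are $\ell\in[k,n]$ latent blocks. Item $n+1$ opens a new cluster exactly when it opens a new latent block and that block receives an unused colour. For large $n$, this has probability

$$q_{n,\ell}\,(1-k/K)\ge(1-k/K)\,\delta/n.$$

By averaging, the same bound holds given only the merged partition. Apply Lemma 1 and Theorem 1. $\square$

*Proof of Proposition 3.* For $n>k$, the prior probability that $[n]$ splits into $k-1$ singletons and one other block is

$$P_n=\binom n{k-1}(1-\sigma)_{n-k}V_{n,k}\in(0,1].$$

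By (2),

$$\frac{P_{n+1}}{P_n}=\frac{n+1}{n-k+2}\cdot\frac{n-k+1-\sigma}{n-k\sigma}\,(1-q_{n,k})=\Big(1+\frac{(k-1)\sigma}n+O(n^{-2})\Big)(1-q_{n,k}).$$

If $\limsup_n nq_{n,k}<(k-1)\sigma$, this ratio eventually exceeds $1+\varepsilon/n$ for some $\varepsilon>0$. Then $P_n\to\infty$, which is impossible.

For $k\ge2$, it follows that $q_{n,k}\ge\sigma/(2n)$ infinitely often. By Lemma 1 and Theorem 1, there is a deterministic infinite set $\mathcal N$ with $\limsup_{n\in\mathcal N}\Pi(K_n=k\mid X_{1:n})<1$ almost surely. Convergence to $1$ in probability would give almost sure convergence along a subsequence of $\mathcal N$, a contradiction. $\square$

*Proof of Theorem 1 (after Miller and Harrison, 2014).* Let $n\in\mathcal N$ be large and $A\in\mathcal A_k(n)$. At least $sn-k\ge sn/2$ of the indices in Condition 2 are not singletons of $A$. Each of them satisfies $\Lambda(A)\le c\,n\,c_n(k)\,\Lambda(B(A,j))$. A given $B$ arises from at most $k$ pairs $(A,j)$, so summing over these pairs gives

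$$\Pi(K_n=k\mid X_{1:n})\le Z_n\,\Pi(K_n=k+1\mid X_{1:n}),\qquad Z_n=2kc\,c_n(k)/s.$$

Hence $\Pi(K_n=k\mid X_{1:n})\le Z_n/(1+Z_n)$, and $Z_n$ is almost surely bounded along $\mathcal N$. $\square$

## Appendix B. Proofs for Section 4

**Lemma 3.** *Let $0<\sigma<1$. Suppose that there are $D<\infty$ and $\eta_n\to0$ such that, for $n$ in an infinite set $\mathcal N$,*

$$V_{n,k+r}/V_{n,k}\le\eta_nD^rr!\qquad(1\le r\le n-k).\tag{5}$$

*Then, in the uniform model with $L$ large enough, $\Pi(K_n=k\mid X_{1:n})\to1$ in probability along $\mathcal N$.*

*Proof.* Condition on the true component labels of all observations. They define a partition $A^0$ of $[n]$, whose block sizes $N_1,\dots,N_k$ tend to infinity almost surely. In this proof partitions are unordered, and $\Lambda$ is defined with $\tilde p$ in place of $p$.

If $J$ meets two blocks of $A^0$, then $m(X_J)=0$. So only refinements of $A^0$ have positive posterior probability. If $J$ lies in one block and $|J|=a$, then $m(X_J)=(1-R_J)/(2L)$, where $R_J$ is the range of $X_J$. Here $1-R_J$ equals $1$ for $a=1$ and is $\mathrm{Beta}(2,a-1)$ for $a\ge2$. Thus

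$$\mathbb E\,m(X_J)=\frac1{L(a+1)}.$$

Moreover, $\Lambda(A^0)/\mathbb E\Lambda(A^0)$ converges in law to a product of $k$ independent gamma variables, which is positive. By Markov's inequality, it is enough to show that $\sum_{A\ne A^0}\mathbb E\Lambda(A)=o(\mathbb E\Lambda(A^0))$.

For $a\ge1$, let $w(a)=(1-\sigma)_{a-1}/(a+1)!\asymp a^{-2-\sigma}$. In each term of the convolution $(w*w)(N)$, one of the two arguments is at least $N/2$. Since $w$ is summable, $w*w\le Cw$ for some $C=C(\sigma)$, and so $w^{*(r+1)}\le C^rw$.

Summing over the partitions of a set of size $N$ into $r+1$ blocks, of sizes $a_0,\dots,a_r$, gives

$$\sum\prod_{i=0}^r\frac{(1-\sigma)_{a_i-1}}{L(a_i+1)}=\frac{N!\,w^{*(r+1)}(N)}{(r+1)!\,L^{r+1}}\le\frac{(C/L)^r}{r!}\cdot\frac{(1-\sigma)_{N-1}}{L(N+1)}.$$

Apply this to each block of $A^0$, using independence across blocks. By (5) and the multinomial theorem,

$$\sum_{A\ne A^0}\frac{\mathbb E\Lambda(A)}{\mathbb E\Lambda(A^0)}\le\sum_{r=1}^{n-k}\frac{V_{n,k+r}}{V_{n,k}}\sum_{r_1+\dots+r_k=r}\frac{(C/L)^r}{r_1!\cdots r_k!}\le\eta_n\sum_{r\ge1}\Big(\frac{kCD}L\Big)^r.$$

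This is at most $\eta_n$ when $L\ge2kCD$. $\square$

*Proof of Proposition 4(a).* Formula (3) is linear in $h$, so the prior is of Gibbs type with

$$h(t)=\frac1\sigma\int_{-\sigma}^0\frac{\Gamma(\alpha+1)}{\Gamma(\alpha/\sigma+1)}\,t^{-\alpha}\,d\alpha .$$

This function is smooth and positive. The quantity $\varphi_h(t)$ is the mean of $\alpha$ under the normalized integrand, so it tends to $-\sigma$. With $\varepsilon=\alpha+\sigma$,

$$V_{n,1+r}=\frac1\sigma\int_0^\sigma\frac{\prod_{i=0}^{r-1}(\varepsilon+i\sigma)}{(1-\sigma+\varepsilon)_{n-1}}\,d\varepsilon .$$

For $r\ge1$ the numerator is at most $\varepsilon\,r!$. Also, $(1-\sigma)_{n-1}/(1-\sigma+\varepsilon)_{n-1}\asymp n^{-\varepsilon}$ uniformly in $\varepsilon\in(0,\sigma)$. So (5) holds for all $n$, with $k=1$, $D=1$ and

$$\eta_n\asymp\frac{\int_0^\sigma\varepsilon n^{-\varepsilon}\,d\varepsilon}{\int_0^\sigma n^{-\varepsilon}\,d\varepsilon}=O(1/\log n).$$

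Lemma 3 concludes. $\square$

*Proof of Proposition 4(b).* Let $\psi\ge0$ be a nonzero smooth function supported in $[1,2]$. Put $t_j=2^{4^j}$ and

$$h(t)\propto e^{-t}+\sum_{j\ge1}\psi(t/t_j).$$

Take $n=t_j^2$ with $j$ large. Then $t_{j+1}=n^2$, and $h(t)\propto e^{-t}$ on $(2\sqrt n,n^2)$. Below, $C$ denotes a constant that depends only on $\sigma$, $k$ and $\psi$.

Substituting $s=ut$ in (3) gives

$$V_{n,\ell}=\frac{\sigma^\ell}{\Gamma(n-\ell\sigma)}\int_0^\infty t^{-\ell\sigma-1}h(t)\,\mathbb E\big[(1-S/t)_+^{\,n-\ell\sigma-1}\big]\,dt.\tag{6}$$

For large $n$ and all $\ell\le n$, the exponent lies between $(1-\sigma)n/2$ and $n$. By the Laplace transform of $S$, the expectation is therefore at most $e^{-2by}$, where

$$y=(n/t)^\sigma,\qquad b=\tfrac12\big((1-\sigma)/2\big)^\sigma<1.$$

For $t\ge n^2$, the expectation is at least $\mathbb E[(1-S/n^2)_+^n]$, which tends to $1$. Keeping only the term $\psi(t/n^2)$ of $h$, we see that the integral in (6) is at least $n^{-2k\sigma}/C$ when $\ell=k$.

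Since $(\log\Gamma)'\le\log n$ on $(0,n]$, we have $\Gamma(n-k\sigma)/\Gamma(n-(k+r)\sigma)\le n^{r\sigma}$. Also, $y^{r-1}e^{-by}\le r!\,b^{-r}$ for $r\ge1$. Hence

$$\frac{V_{n,k+r}}{V_{n,k}}\le Cn^{2k\sigma}\int_0^\infty t^{-k\sigma-1}h(t)\,y^re^{-2by}\,dt\le r!\,b^{-r}\,Cn^{2k\sigma}\int_0^\infty t^{-k\sigma-1}h(t)\,ye^{-by}\,dt .$$

We split the last integral into three parts, using that $h$ is bounded.

- On $(0,2\sqrt n]$, changing variable to $y$ bounds it by $C\int_{(\sqrt n/2)^\sigma}^\infty y^ke^{-by}\,dy$. This decays faster than any power of $n$.
- On $(2\sqrt n,n^2)$, it is $O(e^{-2\sqrt n})$.
- On $[n^2,\infty)$ we have $y\le n^{-\sigma}$, so it is $O(n^{-\sigma-2k\sigma})$.

Thus (5) holds along $n=t_j^2$, with $D=1/b$ and $\eta_n=O(n^{-\sigma})$. By Lemma 3, $\Pi(K_n=k\mid X_{1:n})\to1$ in probability along this sequence, and hence almost surely along a subsequence. $\square$
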